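# Tight linear models for branched water distribution networks can require exponential size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-cost design of a branched water network with tanks can be written as an Integer Linear Program (ILP). Hooda, Mahajan and Damani made parts of this model tight, but not the overall model. We prove that, in general, the overall model cannot be made tight at polynomial size, whatever variables are added. There are networks with $n$ nodes, two pipe diameters, at most two children per node, a linear tank cost and no pumps or valves, for which every tight linear model has at least $(3/2)^{\sqrt n-1}-1$ inequalities. Yet any linear objective can be optimized over their designs with polynomially many arithmetic operations. We also determine how the size depends on precision. Suppose that the head data are integers, and that data and heads are at most $R$ in absolute value. For bounded degree and pipe and tank tables of fixed size, we give a tight model with $O(nR\log R)$ inequalities, pumps and valves included. The exponent of $R$ is optimal: for every $\varepsilon>0$, some networks with $O(\log^2R)$ nodes need $R^{1-\varepsilon}$ constraints, even if semidefinite constraints of a fixed order are allowed. The hard networks use link lengths of widely different magnitudes.

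**Keywords.** Water Distribution; Integer Linear Program; Tight Formulation; Extension Complexity; Tank Configuration Selection.

## 1. Introduction

A rural water scheme carries water from one source to a set of villages along a tree of links. A primary network fills elevated tanks, and secondary networks lead from the tanks to the remaining nodes. The designer chooses the pipe diameters, the tank locations and the tank heights so that every node has enough pressure at the least cost.

When the tanks are fixed and a link may be split into segments of different diameters, the problem is a Linear Program (LP) [1]. It can also be solved by merging convex cost curves from the leaves to the source [2]. With one diameter per link it is NP-hard [3]. Hooda and Damani [4] kept split pipes and made the tank configuration a decision, which leads to the ILP used in the JalTantra system.

Hooda, Mahajan and Damani [5] reduced the running time of this ILP by orders of magnitude by strengthening its constraints. Their constraints for tank cost and for tank configuration are each *tight*: the linear relaxation has no fractional corner point. They point out that the combined model is not tight, and leave further tightening open. The natural goal is a tight overall model of polynomial size, since one LP would then solve the design problem under any prices.

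The number of inequalities needed to describe a polytope with extra variables is its extension complexity [6]. Exponential lower bounds are known for polytopes of NP-hard problems, such as the travelling salesman and knapsack problems [7, 8]. They are harder to obtain for easy problems. Rothvoß [9] proved one for perfect matching, and Pelleriti and Pokutta [10] recently did so for explicit matroids. On the other hand, problems solved by a small discrete dynamic program generally have small tight models [11]. A tree whose branches interact only through a water head looks like a problem of this last kind.

In the present work we show that it is not.

- On certain networks with two diameters and no pumps or valves, every tight linear model has $2^{\Omega(\sqrt n)}$ inequalities (Theorem 1). The bound holds even if the model only has to return the correct cost when prices vary from site to site. Optimization on these networks is easy (Proposition 3).
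- If the head data are integers, and data and heads are bounded by $R$, there is a tight overall model of size $O(nR\log R)$, for bounded degree and tables of fixed size (Theorem 3).
- No bound of the form $\mathrm{poly}(n)\,R^{1-\varepsilon}$ is possible, even with semidefinite constraints of fixed order (Theorem 2). In the worst case, listing every head level is essentially the best that a tight model can do.

The lower bounds are the main contribution. They build on the induction of Kaibel and Weltge [12] for the unique disjointness matrix, and on its extension to small semidefinite blocks by Fawzi and Parrilo [13]. We observe that this induction needs only a small part of the zeros of that matrix, namely those where two words agree completely before the position at which they conflict. Such agreement says that one real number lies in an interval. A branch of a water network can test this condition on the head, and a collection of such tests is still easy to optimize over. A second ingredient, a large alphabet, gives the optimal exponent of $R$. The upper bound applies the standard method of [11].

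Section 2 states the problem and defines the size of a model. Section 3 describes the hard networks, and section 4 constructs prices and designs for them. Section 5 proves the lower bounds. Section 6 gives the matching tight model, and section 7 concludes.

## 2. Initial model

### 2.1 Problem formulation

We use the problem of [5], including its convention that links leaving the source are primary.

**Inputs**

- Layout: a tree with $n$ nodes, rooted at a source of head $h_0$. The link entering node $v$ is also called $v$. The parent of $v$ is $P_v$ and its set of children is $C_v$.
- Nodes: elevation $E_v$, minimum pressure $PR_v\ge0$ and demand $DE_v$. The total demand of the subtree of $v$ is $TD_v$.
- Links: length $L_v$ and valve loss $VH_v\ge0$.
- Pipes: $NP$ diameters, with headloss per unit length $HL^p_{vj}$ in the primary network and $HL^s_{vj}$ in a secondary network.
- Tanks: height limits $T_{min},T_{max}$, and a cost table whose $NE$ rows have capacity ranges $[LO_k,UP_k]$.
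- Pumps: for each link that may have a pump, a closed bounded interval of pump heads for primary use and another for secondary use. These come from the limits on pump power.

By the Hazen–Williams equation, for pipes of equal roughness $HL^p_{vj}$ is proportional to $TD_v^{1.852}/(\text{diameter})^{4.87}$. Also $HL^s_{vj}=(PH/SH)^{1.852}HL^p_{vj}$, where $PH$ and $SH$ are the primary and secondary supply hours.

**Outputs**

For each $v$ other than the source:

- $f_v\in\{0,1\}$, equal to 1 if link $v$ is primary;
- pipe lengths $l_{vj}\ge0$, head $h_v$, tank height $t_v$ and tank capacity $d_v$;
- binary variables $e_{vk}$ selecting one row of the cost table;
- a pump indicator $pe_v$ and a pump head $ph_v$.

**Constraints**

$$f_v=1\ \text{ if $P_v$ is the source},\qquad f_v\le f_{P_v}\ \text{ otherwise},\tag{1}$$

$$\sum_j l_{vj}=L_v,\tag{2}$$

$$T_{min}\le t_v\le T_{max},\qquad h_v\ge E_v+t_v+PR_v,\tag{3}$$

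$$h_v=h'_v-\sum_j\big(f_vHL^p_{vj}+(1-f_v)HL^s_{vj}\big)l_{vj}+ph_v-VH_v,\tag{4}$$

$$d_v=f_v\Big(DE_v+\sum_{c\in C_v}(1-f_c)TD_c\Big).\tag{5}$$

In (4), with $u=P_v$, we have $h'_v=E_u+t_u$ if $f_u=1$ and $f_v=0$, and $h'_v=h_u$ otherwise. The capacity $d_v$ lies in the range of the selected row. The pump head is 0 if $pe_v=0$, and lies in the appropriate interval if $pe_v=1$.

A *design* is a solution of these constraints. We record it as a vector that also contains the products $f_vl_{vj}$, $f_vph_v$ and $e_{vk}d_v$. The other variables listed in [5] are affine functions of this vector. The convex hull of the designs is a polytope $\mathcal P$.

**Objective**

The cost in [5] is a linear function of the design. For the lower bounds we use only objectives of the form

$$\sum_{v,j}C_{vj}\,l_{vj}+\sum_v UN_v\,d_v,\tag{6}$$

where all coefficients are positive and a larger diameter costs more on every link. We call such an objective a *price list*.

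### 2.2 Model details

A *model of order $\kappa$ and size $r$* consists of an affine map $\pi$ and a set

$$W=\{w:\ w\text{ satisfies a system of linear equations},\ M_1(w)\succeq0,\dots,M_r(w)\succeq0\}.$$

Each $M_i(w)$ is a symmetric matrix of order at most $\kappa$ that depends affinely on $w$. Variables and equations are not counted. Order 1 gives a *linear* model with $r$ inequalities. Order 2 covers second-order cone constraints, at a size proportional to their total dimension [13].

- A model is *tight* if $\pi(W)=\mathcal P$. This holds for the relaxation of any correct ILP whose relaxation is bounded and has no fractional corner point.
- A model is *exact* if $\pi(W)$ is a set in $(l,d)$-space that contains the $(l,d)$-part of every design, and every price list has the same minimum over $\pi(W)$ as over the designs.

A tight model gives an exact model of the same size, so we prove the lower bounds for exact models. Both notions ask one model to serve many objectives. For a single objective, the inequality "cost $\ge$ optimum" would close the gap.

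The *head data* of a network are $h_0$, $E_v$, $PR_v$, $VH_v$, $T_{min}$, $T_{max}$, the ends of the pump intervals, and the full-link losses $L_vHL^p_{vj}$ and $L_vHL^s_{vj}$. A network has *resolution $R$* if, in some unit of head, the head data are integers of absolute value at most $R$, and $|h_v|\le R$ in every design.

We need one direction of the factorization theorem of Yannakakis [6] and of Gouveia, Parrilo and Thomas [14].

**Proposition 1** *Suppose that a network has an exact model of order $\kappa$ and size $r$. Let $c_a$ be price lists with $c_a(z)\ge\theta_a$ for every design $z$, and let $z_b$ be designs. Then there are positive semidefinite $\kappa\times\kappa$ matrices $Y^i_a,X^i_b$ such that*

$$c_a(z_b)-\theta_a=\sum_{i=0}^r\operatorname{tr}(Y^i_aX^i_b)\qquad\text{for all }a,b.$$

*Proof* Take $w^\circ$ in the relative interior of $W$. For any $w\in W$, the point $w^\circ$ is a proper convex combination of $w$ and a point of $W$. Hence $\ker M_i(w^\circ)\subseteq\ker M_i(w)$ on $W$, and so on its affine hull. Restrict $w$ to this affine hull and $M_i$ to the orthogonal complement of $\ker M_i(w^\circ)$. The feasible set is unchanged, and $w^\circ$ is now strictly feasible.

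Let $OPT_a$ be the minimum of $c_a$. By strong duality there are $Y^i_a\succeq0$ with

$$c_a(\pi(w))-OPT_a=\sum_{i=1}^r\operatorname{tr}\big(Y^i_aM_i(w)\big),\qquad w\in W.$$

Put $X^i_b=M_i(w_b)$, where $w_b\in W$ represents $z_b$. Add the scalars $Y^0_a=OPT_a-\theta_a$ and $X^0_b=1$, and pad all matrices with zeros. $\square$

## 3. Comb networks

### 3.1 Network layout

**Parameters**

Let $K,q,m$ be positive integers, and put

$$N=Km,\qquad G=(q+1)^K-1.$$

The network $\mathcal N(K,q,m)$ has no pumps or valves. Its tank table has a single row, with range $[0,n]$. Every node other than the source has demand 1 and minimum pressure $2G$. The tank heights lie between $T_{min}=0$ and $T_{max}=G$.

There are two diameters, *thick* and *thin*. The thin pipe loses five times as much head as the thick one. The supply hours are such that $HL^s=2HL^p$. These choices correspond to a diameter ratio of about 1.39 and to $PH/SH\approx1.45$.

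We specify each link by a *range* $\omega$. Its length is chosen so that it loses $\omega/4$ when it is primary and entirely thick. Let $x\in[0,\omega]$ be $\omega$ times the fraction of the link that is thin. The headloss is then

$$\omega/4+x\ \text{ if the link is primary},\qquad \omega/2+2x\ \text{ if it is secondary}.$$

**Links and nodes**

- The *main* is a path from the source through $v_1,\dots,v_N$. Its first link has range $G$ and the others have range 1. We set $h_0=2G+5G/4$ and $E_{v_i}=-5(i-1)/4$.
- *Branch $i$* is a path of $Kq+1$ links starting at $v_i$. All its nodes below $v_i$ have elevation $E_{v_i}-4G$.
- Each branch has a *digit link* $(k,j)$ of range $(q+1)^{K-k}$ for every $k=1,\dots,K$ and $j=1,\dots,q$. These ranges add up to $G$. The remaining link is the *buffer*, of range $3G$.

The network has $n=1+N(Kq+2)$ nodes, each with at most two children. With $1/4$ as the unit of head, it has resolution $30(G+N)$.

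**Variables**

Let $y_i=\omega-x$ on the $i$th link of the main, and let $\xi_i=y_1+\dots+y_i$. Let $\Lambda_i$ be the sum of $x$ over the links of branch $i$.

**Proposition 2** *In every design the main is primary, each branch is entirely primary or entirely secondary, and*

$$\Lambda_i\le\xi_i+3G\ \text{ if branch $i$ is primary},\qquad 2\Lambda_i\le\xi_i\ \text{ if it is secondary}.\tag{7}$$

*Conversely, every such choice of pipes and branch types that satisfies (7) and $\xi_N\le G$ extends to a design.*

*Proof* A tank at $v_i$ could deliver a head of at most $E_{v_i}+G-1/2$ to $v_{i+1}$. That node needs $E_{v_i}-5/4+2G$, which is larger because $G\ge1$. So the main is primary, and (4) gives

$$h_{v_i}=E_{v_i}+2G+\xi_i.$$

A tank at a node of branch $i$ below $v_i$ has level at most $E_{v_i}-3G$, while the next node needs $E_{v_i}-2G$. So a branch cannot change type along its length.

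The ranges in a branch add up to $4G$. The head at its last node is therefore $E_{v_i}+G+\xi_i-\Lambda_i$ if it is primary, and $E_{v_i}+t_{v_i}-2G-2\Lambda_i$ if it is secondary. This head must be at least $E_{v_i}-2G$, and (3) gives $t_{v_i}\le\xi_i$. This proves (7).

For the converse, take $t_{v_i}=\xi_i$ and all other tank heights 0. The last node of each branch has enough head by (7). The earlier nodes have the same requirement and a larger head. $\square$

We write $\phi_i=1$ if branch $i$ is primary and $\phi_i=0$ otherwise.

### 3.2 Optimization over comb networks

**Proposition 3** *Any linear function of the design can be minimized over the designs of $\mathcal N(K,q,m)$ with a number of arithmetic operations polynomial in $n$.*

*Proof* Fix $i$ and $\phi_i$. Let $F_i^{\phi_i}(\xi)$ be the least contribution of node $v_i$ and branch $i$ to the objective, given that $\xi_i=\xi$. It is $+\infty$ when there is no feasible choice. We compute it from the last node of the branch upwards, maintaining the least cost $F$ as a function of the current head. Three operations occur.

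1. At a node $v$ that does not feed a secondary link from its tank, we add a linear function of $h_v$. We also add the minimum of a linear function of $t_v$ over $0\le t_v\le\min(G,h_v-E_v-2G)$.
2. Across a link, $F$ becomes $h\mapsto\min_\lambda\{c\lambda+F(h-\lambda)\}$ plus a constant, where the headloss $\lambda$ ranges over an interval. This merges a segment of slope $c$ into the sorted list of segments of $F$, as in [2].
3. At $v_i$ with a secondary branch, $F$ becomes $\xi\mapsto\min\{ct+F(E_{v_i}+t):0\le t\le\min(G,\xi)\}$ plus an affine function. The minimum follows the convex function up to a minimizer on $[0,G]$ and is constant afterwards.

Each operation keeps the function convex and piecewise linear on an interval. It adds $O(1)$ breakpoints and takes $O(n)$ steps. So the $2N$ functions $F_i^0,F_i^1$ have $O(n)$ breakpoints in total, counting the finite ends of their domains.

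It remains to minimize a linear function of $\xi$ plus $\sum_i\min\{F_i^0(\xi_i),F_i^1(\xi_i)\}$, subject to

$$0\le\xi_1\le G,\qquad 0\le\xi_i-\xi_{i-1}\le1\quad(i\ge2).$$

Fix the branch types and linear pieces used by an optimal solution. What is left is an LP with bounds on the $\xi_i$ and on their consecutive differences. At a corner point, every $\xi_i$ is joined by active difference constraints to a variable that is at one of its bounds. So $\xi_i$ differs from a breakpoint, or from 0 or $G$, by an integer of absolute value at most $N$.

This leaves $O(nN)$ candidate values. A shortest path through $N$ layers of these values gives the optimum. $\square$

## 4. Prices and designs

A *letter* is a triple $\alpha=(\delta,A,B)$ with the following properties:

- $\delta\in\{0,\dots,q\}$ is its *digit*;
- $A$ and $B$ are disjoint subsets of $\{1,\dots,m\}$;
- $|A|\le1$, and $\delta<q$ if $A\ne\emptyset$.

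We say that $\alpha$ *avoids* $\beta$ if $A(\alpha)\cap B(\beta)=\emptyset$. In particular, every letter avoids itself. We say that $\alpha$ *catches* $\beta$ if $A(\alpha)\cap B(\beta)\ne\emptyset$ and $\delta(\alpha)<\delta(\beta)$.

An ordered pair $(a,b)$ of words of the same length is *critical* if, for some $k$,

$$a_j=b_j\ \ (j<k),\qquad a_k\text{ catches }b_k,\qquad a_j\text{ avoids }b_j\ \ (j>k).\tag{8}$$

Divide the $N$ branches into $K$ groups, and label the branches of each group $1,\dots,m$. We attach a design and a price list to every word of length $K$.

**The design $z_b$**

Let $\xi=\sum_k\delta(b_k)(q+1)^{K-k}$, which lies in $[0,G]$. Put $y_1=\xi$ and $y_i=0$ for $i\ge2$. In group $k$, the primary branches are those with labels in $B(b_k)$.

- In a primary branch the buffer is thin. The digit link $(k',j)$ is thin if $j\le\delta(b_{k'})$ and thick otherwise.
- In a secondary branch the digit links are thick, and the buffer has $x=\xi/2$.

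In both cases (7) holds with equality. By Proposition 2 these choices extend to a design $z_b$.

**The price list $c_a$**

Each link $e$ is given a number $s_e>0$, the saving per unit of $x_e$. Each branch $i$ is given a surcharge $\tau_i>0$ for being primary.

On the main, $s_e=2N$ for the first link and $s_e=3N$ for the others. On every buffer, $s_e=4$.

A branch of group $k$ is *marked* if its label lies in $A(a_k)$. On an unmarked branch all digit links have $s_e=2$. On a marked branch of group $k$, the digit link $e=(k',j)$ has

$$s_e=\begin{cases}3&\text{if }k'<k\text{ and }j\le\delta(a_{k'}),\ \text{ or }k'=k\text{ and }j\le\delta(a_k)+1,\\ 1&\text{if }k'<k\text{ and }j>\delta(a_{k'}),\\ 2&\text{otherwise.}\end{cases}$$

Let $lo_i$ be the total range of the digit links of branch $i$ with $s_e=3$. Let $hi_i$ be the total range of its digit links with $s_e\ge2$. Put

$$\tau_i=12G+lo_i-\chi_i,$$

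where $\chi_i=1$ if branch $i$ is marked and $\chi_i=0$ otherwise. Define

$$\sigma_i=\sum_{e\in\text{branch }i}s_ex_e-\tau_i\phi_i,\qquad \bar c_a=2Ny_1+3N\sum_{i\ge2}y_i-\sum_i\sigma_i.\tag{9}$$

Up to an additive constant, $\bar c_a$ is a price list $c_a$. Indeed, let thin pipe cost 1 per unit length, and let thick pipe on a link $e$ of range $\omega_e$ cost $1+s_e\omega_e/L_e$. Let tank capacity cost $1+\tau_i$ at the last node of branch $i$, and 1 elsewhere. The capacity at that last node is $\phi_i$, and the total capacity is the same in all designs.

**Proposition 4** *For every word $a$ and every design $z$, we have $\bar c_a(z)\ge-1$. The matrix $S(a,b)=\bar c_a(z_b)+1$ satisfies $S(a,a)=1$, and $S(a,b)=0$ for every critical pair.*

*Proof* Define $g_i(\xi)=\chi_i\max\{0,\,1-\operatorname{dist}(\xi,[lo_i,hi_i])\}$.

**Claim 4.1** In every design, $\sigma_i\le2\xi_i+g_i(\xi_i)$.

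*Proof* If the branch is secondary, (7) gives $\sigma_i\le4\Lambda_i\le2\xi_i$.

Suppose that it is primary, and let $\nu\in\{1,2,3\}$. By (7),

$$\sum_es_ex_e\le\nu\Lambda_i+\sum_e(s_e-\nu)^+\omega_e\le\nu\xi_i+12G+\sum_{\text{digit links}}(s_e-\nu)^+\omega_e.$$

The last sum equals $lo_i+hi_i$, $lo_i$ and 0 for $\nu=1$, 2 and 3, respectively. Subtracting $\tau_i$ gives

$$\sigma_i\le2\xi_i+\chi_i+\min\{hi_i-\xi_i,\ 0,\ \xi_i-lo_i\}=2\xi_i+\chi_i-\operatorname{dist}(\xi_i,[lo_i,hi_i]).\qquad\square$$

**Claim 4.2** For every real $\xi$, $\sum_ig_i(\xi)\le1$.

*Proof* Write the integers of $[0,G]$ with $K$ digits in base $q+1$. Let $i$ be a marked branch of group $k$. The integers in $[lo_i,hi_i]$ are those that begin with the digits $\delta(a_1),\dots,\delta(a_{k-1})$ and whose $k$th digit exceeds $\delta(a_k)$.

Each group has at most one marked branch, so these intervals are pairwise disjoint. Their ends are integers. Hence the sum is at most 1 at every integer, and it is linear between consecutive integers. $\square$

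Each $g_i$ is 1-Lipschitz, and $0\le\xi_i-\xi_1\le\sum_{j\ge2}y_j$. Claim 4.1 therefore gives

$$\sigma_i\le2y_1+g_i(y_1)+3\sum_{j\ge2}y_j.$$

Substituting in (9) and using Claim 4.2, we get $\bar c_a\ge-\sum_ig_i(y_1)\ge-1$.

Now consider the design $z_b$. A secondary branch has $\sigma_i=4\cdot\xi/2=2\xi$. An unmarked primary branch has $\sigma_i=(2\xi+12G)-12G=2\xi$. If $b=a$, no marked branch is primary, and so $\bar c_a(z_a)=0$.

If $(a,b)$ is critical at position $k$, exactly one marked branch is primary, namely the one in group $k$. By (8), its digit links with $s_e=3$ are thin and those with $s_e=1$ are thick. For this branch

$$\sigma_i=(2\xi+lo_i+12G)-\tau_i=2\xi+1.$$

Therefore $\bar c_a(z_b)=-1$. $\square$

## 5. Lower bounds on the size of a model

### 5.1 Contribution of one constraint

Fix a set $\Sigma$ of letters and an order $\kappa$. An *atom of length $K$* consists of positive semidefinite $\kappa\times\kappa$ matrices $Y_a,X_a$, for $a\in\Sigma^K$, such that $\operatorname{tr}(Y_aX_b)=0$ for every critical pair $(a,b)$. Its *support* is the set of words $a$ with $\operatorname{tr}(Y_aX_a)>0$.

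A letter $\alpha$ *fits* a set $D\subseteq\{1,\dots,m\}$ if $A(\alpha)\subseteq D$ and $B(\alpha)\cap D=\emptyset$. Two letters that fit the same set avoid each other. The next proposition is a weighted form of the induction in [12, 13] that uses only the zeros given by (8).

**Proposition 5** *Let $\mu$ be a probability distribution on $\Sigma$, let $D$ be a random subset of $\{1,\dots,m\}$, and let $\gamma>0$. Suppose that the support $T$ of every atom of length 1 satisfies*

$$\mu(T)\le\gamma\,\Pr[\text{some letter of $T$ fits }D].\tag{10}$$

*Then every exact model of order $\kappa$ for $\mathcal N(K,q,m)$ has size at least $\gamma^{-K}-1$.*

*Proof* Let $\mu^K$ be the product distribution on words.

**Claim 5.1** The support of an atom of length $K$ has $\mu^K$-measure at most $\gamma^K$.

*Proof* We use induction on $K$. The case $K=0$ is trivial. Given an atom of length $K\ge1$ and a set $D$, define for $a\in\Sigma^{K-1}$

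$$Y^D_a=\sum_{\alpha\text{ fits }D}Y_{a\alpha},\qquad X^D_a=\sum_{\alpha\text{ fits }D}X_{a\alpha}.$$

If $(a,b)$ is critical and $\alpha$ avoids $\beta$, then $(a\alpha,b\beta)$ is critical. So these matrices form an atom of length $K-1$. Call its support $U_D$.

Next fix $a\in\Sigma^{K-1}$. If $\alpha$ catches $\beta$, then $(a\alpha,a\beta)$ is critical. So the matrices $Y_{a\alpha},X_{a\alpha}$, for $\alpha\in\Sigma$, form an atom of length 1. Call its support $T_a$.

The trace of a product of two positive semidefinite matrices is nonnegative. Hence $a\in U_D$ whenever a letter of $T_a$ fits $D$. By (10) and the induction hypothesis, the measure of the original support is

$$\sum_a\mu^{K-1}(a)\,\mu(T_a)\le\gamma\sum_a\mu^{K-1}(a)\Pr[a\in U_D]=\gamma\,\mathbb E\,\mu^{K-1}(U_D)\le\gamma^K.\qquad\square$$

Now take an exact model of size $r$. By Propositions 1 and 4,

$$S(a,b)=\sum_{i=0}^r\operatorname{tr}(Y^i_aX^i_b).$$

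All terms are nonnegative and $S$ vanishes on critical pairs, so each $i$ gives an atom. Since $S(a,a)=1$, the supports of these $r+1$ atoms cover $\Sigma^K$. By Claim 5.1, $(r+1)\gamma^K\ge1$. $\square$

### 5.2 Dependence on the number of nodes

**Theorem 1** *The network $\mathcal N(K,1,1)$ has $n=(K+1)^2$ nodes. Every exact linear model for it, and hence every tight linear model, has at least*

$$(3/2)^{\sqrt n-1}-1$$

*inequalities.*

*Proof* Let $\mu$ be uniform on the three letters

$$\alpha=(0,\{1\},\emptyset),\qquad\beta=(1,\emptyset,\{1\}),\qquad o=(0,\emptyset,\emptyset).$$

Let $D$ be $\emptyset$ or $\{1\}$ with equal probability. The letter $\alpha$ fits $\{1\}$, the letter $\beta$ fits $\emptyset$, and $o$ fits both.

For $\kappa=1$ an atom consists of nonnegative numbers. Since $\alpha$ catches $\beta$, we have $Y_\alpha X_\beta=0$. So a support $T$ cannot contain both $\alpha$ and $\beta$.

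If $|T|=1$, then $\mu(T)=1/3$ and the probability in (10) is at least $1/2$. If $|T|=2$, then $o\in T$, so $\mu(T)=2/3$ and the probability is 1. Thus (10) holds with $\gamma=2/3$, and Proposition 5 applies. $\square$

### 5.3 Dependence on the resolution

In Theorem 1, each new digit roughly doubles the resolution but multiplies the bound only by $3/2$. To close this gap we use a large base. Each letter now carries an index and a set, as in the index gadget of communication complexity [15].

**Proposition 6** *Let $q\ge2$. Every exact model of order $\kappa$ for $\mathcal N(K,q,q^2)$ has size at least $\big(q/(16\kappa)\big)^K-1$.*

*Proof* Let $\Sigma$ consist of all letters $(\delta,\{i\},B)$ with $0\le\delta<q$, $i\notin B$ and $|B|=q$. We call $i$ the *index* of the letter. Let $\mu$ be uniform on $\Sigma$. Let $D$ contain each element of $\{1,\dots,q^2\}$ independently with probability $1/(4q)$. Consider an atom of length 1 with support $T$.

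**Claim 6.1** $\mu(T)\le2\kappa/q$.

*Proof* For $0\le\delta\le q$, let $V(i,\delta)\subseteq\mathbb R^\kappa$ be the sum of the column spaces of $Y_\alpha$ over all letters $\alpha$ with index $i$ and digit less than $\delta$. These spaces increase with $\delta$. Call $(i,\delta)$ a *jump* if $V(i,\delta+1)\ne V(i,\delta)$. Each index has at most $\kappa$ jumps. So the letters at jumps have measure at most $\kappa/q$.

Let $\beta=(\delta,\{i\},B)\in T$ not be at a jump. The column space of $Y_\beta$ then lies in $V(i,\delta)$. Since $X_\beta Y_\beta\ne0$, the matrix $X_\beta$ does not vanish on $V(i,\delta)$.

On the other hand, every letter $\alpha$ with index in $B$ and digit less than $\delta$ catches $\beta$. For positive semidefinite matrices, $\operatorname{tr}(Y_\alpha X_\beta)=0$ implies $X_\beta Y_\alpha=0$. So $X_\beta$ vanishes on $V(i',\delta)$ for every $i'\in B$. Therefore

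$$V(i,\delta)\not\subseteq\sum_{i'\in B}V(i',\delta).\tag{11}$$

Condition on $\delta$ and on the set $B\cup\{i\}$. The index $i$ is then uniform among the $q+1$ elements of this set. For each choice of $i$ that satisfies (11), pick a vector of the left side that is not in the right side. These vectors are linearly independent, so there are at most $\kappa$ such choices. The letters satisfying (11) thus have measure at most $\kappa/(q+1)$. Adding the two bounds proves the claim. $\square$

Let $I$ be the set of indices of the letters in $T$.

**Claim 6.2** $\Pr[\text{some letter of $T$ fits }D]\ge\min(|I|,q)/(8q)$.

*Proof* Choose $I'\subseteq I$ with $|I'|=\min(|I|,q)$. For each $i\in I'$, choose a letter of $T$ with index $i$ and call its set $B_i$. Consider the event that $D$ contains $i$ and is disjoint from $B_i\cup(I'\setminus\{i\})$.

In this event the chosen letter fits $D$. The events for different $i$ are disjoint. Each has probability at least

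$$\frac1{4q}\Big(1-\frac{2q}{4q}\Big)=\frac1{8q}.\qquad\square$$

Write $p$ for the probability in Claim 6.2. If $|I|\le q$, then $\mu(T)\le|I|/q^2\le(8/q)\,p$. If $|I|>q$, then $p\ge1/8$, and Claim 6.1 gives $\mu(T)\le(16\kappa/q)\,p$. So (10) holds with $\gamma=16\kappa/q$, and Proposition 5 applies. $\square$

With $q=32\kappa$ we obtain networks with $O(\kappa^3K^2)$ nodes that need size $2^K-1$. So the bound $2^{\Omega(\sqrt n)}$ holds for every fixed order, and in particular for second-order cone models. A larger $q$ gives the optimal exponent of $R$.

**Theorem 2** *Fix $\kappa\ge1$ and $0<\varepsilon<1$. For every sufficiently large $R$, there is a comb network with resolution $R$ and $O_{\kappa,\varepsilon}(\log^2R)$ nodes for which every exact model of order $\kappa$ has size at least $R^{1-\varepsilon}$.*

*Proof* Choose $q\ge2$ with $q/(16\kappa)\ge(q+1)^{1-\varepsilon/2}$. Let $K$ be the largest integer with $60(q+1)^K\le R$.

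For large $R$ we have $K\ge3$, and so $N=Kq^2\le(q+1)^K$. Hence $30(G+N)\le R$, and $\mathcal N(K,q,q^2)$ has resolution $R$. It has $O(K^2q^3)$ nodes. By Proposition 6, the size of an exact model is at least

$$(q+1)^{K(1-\varepsilon/2)}-1\ \ge\ \Big(\frac R{60(q+1)}\Big)^{1-\varepsilon/2}-1.$$

This is at least $R^{1-\varepsilon}$ for large $R$. $\square$

## 6. Head-based model

We now give a tight model for the whole problem of section 2.1, including pumps and valves. It is the flow model of a dynamic program over head levels, in the sense of [11]. The construction works for any nonnegative headloss coefficients. Consider a network of resolution $R\ge2$ with at most $\Delta$ children per node.

**States**

Apart from a start state, we use the following states, with $h$ and $t$ integers.

- $\mathrm{link}(v,f,h)$: link $v$ has $f_v=f$ and $h'_v=h$, where $|h|\le2R$.
- $\mathrm{node}(v,f,h)$: node $v$ has $f_v=f$ and $h_v=h$, where $|h|\le R$.
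- $\mathrm{tank}(v,Q,t)$: the tank at $v$ feeds the children in $Q\subseteq C_v$, and $t_v\le t$, where $T_{min}\le t\le T_{max}$.

**Moves**

A move replaces one state by a set of successor states, and adds a fixed vector to the design being built.

1. The start state is replaced by $\mathrm{link}(c,1,h_0)$ for all children $c$ of the source.

2. From $\mathrm{link}(v,f,h)$ we choose $pe_v$, and either one diameter or two diameters with different headlosses. We then choose an integer pipe loss between the corresponding full-link losses, and an admissible integer pump head. This leads to $\mathrm{node}(v,f,h_v)$, with $h_v$ given by (4), if that state exists.

   Each of the two integers is chosen by $O(\log R)$ yes/no moves. This is possible because the integers $0,\dots,U$ are exactly the subset sums of
   $$1,2,\dots,2^{k-1},\ U-2^k+1,\qquad k=\lfloor\log_2(U+1)\rfloor.$$
   The intermediate states record $v$, $f$, $pe_v$, the diameters, the step number and the current head, which lies in $[-5R,5R]$. The pipe lengths and the pump head are affine in the two integers, so each move adds a fixed vector.

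3. From $\mathrm{node}(v,f,h)$ with $h\ge E_v+PR_v+T_{min}$, we choose $Q\subseteq C_v$, with $Q=\emptyset$ if $f=0$. We also choose a row of the cost table that contains $d_v=f\,(DE_v+\sum_{c\in Q}TD_c)$. The successors are $\mathrm{link}(c,f,h)$ for $c\in C_v\setminus Q$, and $\mathrm{tank}(v,Q,\min\{T_{max},h-E_v-PR_v\})$.

4. From $\mathrm{tank}(v,Q,t)$ we may go to $\mathrm{tank}(v,Q,t-1)$ if $t>T_{min}$. We may instead fix $t_v=t$, with successors $\mathrm{link}(c,0,E_v+t)$ for $c\in Q$.

A *run* begins with the start state and applies moves until no state is left. By construction, the vectors of a run add up to a design.

**Variables and constraints**

There is a variable $w_e\ge0$ for each move $e$. The move from the start state has value 1. For every other state $s$,

$$\sum_{e\text{ replaces }s}w_e=\sum_{e\text{ has }s\text{ as a successor}}w_e.\tag{12}$$

The map $\pi$ sends $w$ to the sum of the vectors of the moves, weighted by $w$.

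**Theorem 3** *For a network of resolution $R\ge2$ with at most $\Delta$ children per node, the head-based model is tight and has no fractional corner point. Its size is*

$$O\big(nR\,(NP^2\log R+2^\Delta NE)\big).$$

*Proof* There are $O(n\,NP^2R\log R)$ moves of type 2, and $O(n\,2^\Delta NE\,R)$ moves of the other types. This gives the size. We prove the two inclusions between $\pi(W)$ and $\mathcal P$ in turn.

Let $w\in W$. Generate a run at random by choosing, at each state reached, a move with probability proportional to $w_e$. By (12), a state that is reached has a move of positive value. The states are ordered acyclically, so the process ends.

By (12) and induction along this order, the expected number of uses of move $e$ is $w_e$. Thus $w$ is a convex combination of the incidence vectors of runs, and these are integer points of $W$. Therefore $W$ has no fractional corner point, and $\pi(W)\subseteq\mathcal P$.

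Conversely, let $z$ be a corner point of $\mathcal P$, so that $z$ is a design. Suppose that a link of $z$ uses three diameters, or two with equal headloss. Their lengths could then be perturbed in two opposite directions without changing the total length or the headloss. This is impossible at a corner point. So each link uses one diameter, or two with different headlosses.

Fix these diameters and all binary variables of $z$. The designs with these choices form a polytope that has $z$ as a corner point. This polytope is affinely parametrized by three numbers for each $v$: the head $h_v$, the tank level $E_v+t_v$, and the head $h_v-ph_v+VH_v$ left after the pipe loss.

In these coordinates, every constraint bounds or fixes either one variable or the difference of two, and has an integer right-hand side. Such a system is totally unimodular, so the coordinates of $z$ are integers. Hence $z$ is produced by a run, and $\mathcal P\subseteq\pi(W)$. $\square$

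Comb networks have $NP=2$, $NE=1$ and $\Delta=2$. So Theorems 2 and 3 agree in the exponent of $R$. For the networks of Theorem 1 we can take $R=O(2^K)$, and their smallest tight linear model has size $2^{\Theta(\sqrt n)}$.

Real head data are not integers. Rounding them, in the spirit of the discretization in [16], gives the following.

**Proposition 7** *Consider a network without pumps whose head data are real numbers of absolute value at most $H$, and let $0<\eta\le H$. It has a linear model, of the size given in Theorem 3 for $R=O(nH/\eta)$, whose image in $(l,d)$-space contains all designs. This image is contained in the convex hull of the designs obtained when every minimum pressure is lowered by $\eta$.*

*Proof* Let $u=\eta/(2n+3)$. Round $h_0$ and $T_{max}+u$ up to multiples of $u$, and use them as the new source head and maximum height. Round all other head data down to multiples of $u$. No head can exceed that of the source, and (3) bounds heads from below. So the rounded network has resolution $O(H/u)$, and we apply Theorem 3 to it.

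Each interval of tank levels $E_v+t_v$ has grown, by at most $2u$ at either end. An original design remains feasible with the same pipes and tank levels, because heads do not fall and requirements do not rise.

Conversely, take a design of the rounded network. Move each tank level by at most $2u$ into its original interval, and restore the original data. Each link loses at most $2u$ more, so each head falls by at most $2u+2(n-1)u$. Each requirement in (3) rises by at most $3u$. The shortfall is at most $(2n+3)u=\eta$. $\square$

## 7. Conclusion

We asked whether the tightening begun in [5] can be completed to a tight linear model of polynomial size for all branched networks. It cannot. The obstacle is already present with two diameters, a linear tank cost and no pumps, on networks where optimization is easy. It comes from the interaction of split pipes with the choice between primary and secondary supply.

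For bounded degree and tables of fixed size, a tight model of size $O(nR\log R)$ exists at resolution $R$. No linear model, and no semidefinite model of fixed order, improves the exponent of $R$ in the worst case. The exponential bound uses exponentially fine head data, and for these networks Theorem 3 shows that this is unavoidable. Without pumps, a pressure tolerance $\eta$ brings the size down to a polynomial in $n$ and $H/\eta$.

Two questions are not settled here. One is whether some gravity-fed networks of bounded degree need size $2^{\Omega(n)}$. The other is whether comb networks have tight models of polynomial size when semidefinite constraints of unrestricted order are allowed.

## References

[1] Alperovits E and Shamir U 1977 Design of optimal water distribution systems. *Water Resources Research* 13(6): 885–900

[2] Labye Y 1966 Étude des procédés de calcul ayant pour but de rendre minimal le coût d'un réseau de distribution d'eau sous pression. *La Houille Blanche* (5): 577–583

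[3] Yates D F, Templeman A B and Boffey T B 1984 The computational complexity of the problem of determining least capital cost designs for water supply networks. *Engineering Optimization* 7(2): 143–155

[4] Hooda N and Damani O 2017 Inclusion of tank configurations as a variable in the cost optimization of branched piped-water networks. *Drinking Water Engineering and Science* 10(1): 39–44

[5] Hooda N, Mahajan A and Damani O 2019 A series of ILP models for the optimization of water distribution networks. *Sādhanā* 44

[6] Yannakakis M 1991 Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3): 441–466

[7] Fiorini S, Massar S, Pokutta S, Tiwary H R and de Wolf R 2015 Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2): 17

[8] Pokutta S and Van Vyve M 2013 A note on the extension complexity of the knapsack polytope. *Operations Research Letters* 41(4): 347–350

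[9] Rothvoß T 2017 The matching polytope has exponential extension complexity. *Journal of the ACM* 64(6): 41

[10] Pelleriti N and Pokutta S 2026 Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578

[11] Martin R K, Rardin R L and Campbell B A 1990 Polyhedral characterization of discrete dynamic programming. *Operations Research* 38(1): 127–138

[12] Kaibel V and Weltge S 2015 A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53(2): 397–401

[13] Fawzi H and Parrilo P A 2013 Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571

[14] Gouveia J, Parrilo P A and Thomas R R 2013 Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38(2): 248–264

[15] Raz R and McKenzie P 1999 Separation of the monotone NC hierarchy. *Combinatorica* 19(3): 403–435

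[16] Bienstock D and Muñoz G 2018 LP formulations for polynomial optimization problems. *SIAM Journal on Optimization* 28(2): 1121–1150
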